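# On Sharp Efficiency Bounds for the Transformation-Retransformation Spatial Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhar and Chaudhuri showed that the transformation-retransformation (TR) spatial median is asymptotically more efficient than the TR co-ordinatewise median for elliptic data. They also compared it with the minimum covariance determinant (MCD) estimator and a projection depth trimmed mean on parts of two parametric families. We strengthen these comparisons in every dimension $d\ge2$.

First, ellipticity can be dropped. For symmetric densities satisfying mild regularity conditions, with Tyler's shape matrix and uniformly random co-ordinate axes, the elliptic case is the least favourable one for the spatial median.

Second, at every log-concave elliptic distribution with finite Fisher information, the TR spatial median is at least as efficient as any translation equivariant, asymptotically linear estimator whose influence function vanishes on the outer quarter of the distribution. It is at least twice as efficient if the influence function vanishes on the outer half. Both statements are sharp in each dimension.

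Third, it beats the 50% MCD estimator at every exponential power and every Student distribution. It beats the 1/2-trimmed mean at every exponential power distribution and every Student distribution with at least four degrees of freedom, but not at the bivariate Cauchy distribution.

**Keywords and phrases:** asymptotic relative efficiency, log-concavity, minimum covariance determinant, projection depth, spatial median.

## 1 Introduction

The univariate median combines equivariance, a high breakdown point and a Gaussian limit distribution. The spatial and co-ordinatewise medians keep the last two properties in higher dimensions, and the TR technique makes them affine equivariant (see Chakraborty and Chaudhuri [5], Chakraborty et al. [6], Hettmansperger and Randles [14]). The MCD estimator (see Butler et al. [3]) and the trimmed means based on projection depth (see Zuo [23]) are robust competitors that also have Gaussian limits. It is natural to ask which of these estimators has the smallest dispersion.

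The closest earlier work is the report of Dhar and Chaudhuri [9], whose theorem numbers we use when quoting it; a revised version appeared as [10]. Their Theorem 1 ranks the two TR medians at elliptic distributions. Their Theorems 2–5 treat the other two estimators for exponential and polynomial tails, under restrictions on a tail parameter $k$. Related efficiency calculations are due to Magyar and Tyler [18] for the spatial median, Croux and Haesbroeck [8] for the MCD, and Zuo [23] for depth trimming. Grübel [12] averaged the co-ordinatewise median over rotations and showed that, under spherical symmetry, the average has the asymptotic dispersion of the spatial median.

In this article we look for bounds that hold over nonparametric classes, in the spirit of Hodges and Lehmann [15], and we complete the comparison with the 50% MCD in the two parametric families. Table 1 summarizes the results. The regularity conditions are stated with the theorems.

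**Table 1: Distributions at which the TR spatial median is superior**

| Competitor | Dhar and Chaudhuri [9] | This article |
|---|---|---|
| TR co-ordinatewise median | Elliptic | Symmetric, with Tyler's shape and random axes |
| Any estimator rejecting more than a quarter of the data | Not considered | Log-concave elliptic; the quarter is sharp |
| 50% MCD and 1/2-trimmed mean, exponential tails | $k$ restricted by inequalities | All $k>0$, and smooth log-concave elliptic densities |
| 50% MCD, polynomial tails | Cauchy, and $k$ above about $4d/3$ | All $k>d/2$ |
| 1/2-trimmed mean, polynomial tails | A condition checked numerically for $k\ge5d/2$ | All $k\ge d/2+2$ |

Two assertions of [9] about the trimmed mean disagree with our results. We point them out after Theorems 3 and 5.

## 2 Comparison among robust estimators of multivariate location

Throughout, $d\ge2$. We begin with the two medians. Let $X$ have a bounded continuous density that is symmetric about $\theta$. Let $V$ be Tyler's shape matrix [20], so that $Y=V^{-1/2}(X-\theta)$ and $U=Y/\|Y\|$ satisfy $E\,UU^T=I/d$. For a unit vector $u$, let $f_u$ be the density of $u^TY$.

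In the co-ordinates $Y$, let $\Sigma_1/n$ be the asymptotic dispersion of the spatial median. Let $\Sigma_2(O)/n$ be that of the co-ordinatewise median along the columns of an orthogonal matrix $O$. As in [5, 6], the transformation is treated as given. A $\sqrt n$-consistent estimate of $V$ does not change $\Sigma_1$ (see Möttönen et al. [19]).

**Theorem 1:** *Suppose that $f_u(x)$ is jointly continuous in $(u,x)$ for $x$ near $0$, and that $f_u(0)>0$ for all $u$. If $O$ is uniformly distributed on the orthogonal group, then*
$$\operatorname{tr}\Sigma_1\le c_d\,E\operatorname{tr}\Sigma_2(O),\qquad c_d=\frac{d\,\Gamma(d/2)^2}{\pi\,\Gamma((d+1)/2)^2}\le\frac8{\pi^2}.$$
*Equality holds in the first inequality if and only if $f_u(0)$ does not depend on $u$. More generally, $\operatorname{tr}\Phi(\Sigma_1/c_d)\le E\operatorname{tr}\Phi(\Sigma_2(O))$ for every nondecreasing convex function $\Phi$.*

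Elliptic distributions give equality, and that case is Theorem 1 of [9]. The average over $O$ cannot be omitted. For independent Laplace components, the co-ordinatewise median in the original axes is the maximum likelihood estimator, and it beats the spatial median.

### 2.1 Comparison of the TR spatial median with estimators based on trimming

From now on, $X$ has the density $(\det\Sigma)^{-1/2}h(\|\Sigma^{-1/2}(x-\theta)\|)$. Put $R=\|\Sigma^{-1/2}(X-\theta)\|$. Fix $\gamma\in(0,1)$ and define $r$ by $P(R\le r)=\gamma$. The TR spatial median has asymptotic dispersion $\sigma_1^2\Sigma/n$, where (see [6, 19])
$$\sigma_1^2=c^2/d,\qquad c=\frac{d}{(d-1)E(R^{-1})}.$$

The next theorem compares it with all equivariant, asymptotically linear estimators that give no influence to observations with $R>r$. The competitor may even use knowledge of $h$ and $\Sigma$. Let
$$C(\gamma)=\begin{cases}1/\gamma,&\gamma\le1/2,\\4(1-\gamma),&\gamma\ge1/2.\end{cases}$$

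**Theorem 2:** *Let the elliptic density be log-concave with finite Fisher information for location. Let $T_n$ be translation equivariant, with*
$$T_n-\theta=n^{-1}\sum_{i=1}^n\varphi(X_i-\theta)+o_P(n^{-1/2}).$$
*Assume that $\varphi(X-\theta)$ has mean zero and finite covariance matrix $\Omega$, and vanishes when $R>r$. Then $\Omega-C(\gamma)\sigma_1^2\Sigma$ is nonnegative definite. For every $d$ and $\gamma$, there are such a density and such an estimator with $\Omega=C(\gamma)\sigma_1^2\Sigma$.*

Thus the TR spatial median is uniformly at least as good as this whole class if and only if $\gamma\le3/4$.

For the remaining results we assume:

**(E)** $h$ is positive and continuous on $[0,\infty)$, and has a continuous negative derivative on $(0,\infty)$.

The projection depth of $x$ is a decreasing function of the outlyingness $\sup_{\|u\|=1}|u^Tx-\mathrm{Med}_n(u)|/\mathrm{MAD}_n(u)$. Here $\mathrm{Med}_n(u)$ and $\mathrm{MAD}_n(u)$ are the median and the median absolute deviation of the $u^TX_i$. The trimmed mean averages the observations that are at least as deep as the $\lceil\gamma n\rceil$-th deepest one. The MCD estimator averages the $\lceil\gamma n\rceil$ observations with the smallest covariance determinant. Following [9], we denote their asymptotic dispersions by $\sigma_3^2\Sigma/n$ and $\sigma_4^2\Sigma/n$, respectively. The estimators defined in [9] correspond to $\gamma=1/2$.

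**Theorem 3:** *Let the density be log-concave and satisfy (E).*

*(a) We have $\sigma_4^2>C(\gamma)\sigma_1^2$. In particular, $\sigma_4^2>2\sigma_1^2$ for $\gamma=1/2$, and no larger constant works in all dimensions.*

*(b) If $1-\gamma\ge\min(1/4,\,4/d)$, then $\sigma_1^2<\sigma_4^2$.*

*(c) If $1-\gamma\ge(2d)^{-1/2}$, and in particular if $\gamma\le1/2$, then $\sigma_1^2<\sigma_3^2<\sigma_4^2$.*

For normal data, Theorem 2 of [9] orders $\sigma_3^2$ and $\sigma_4^2$ in the opposite way. Lemma 1 below explains the order in (c): the trimmed mean is asymptotically a convex combination of the MCD estimator and the spatial median.

The calculations in [9] take the upper quartile of a marginal as the trimming radius, which retains less than half of the data. We follow the definition stated there. For log-concave densities, (c) gives $\sigma_1^2<\sigma_3^2$ for either radius.

### 2.2 Results for the exponential power family

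Here $h(t)\propto\exp(-t^{2k}/2)$ with $k>0$. The density is log-concave only for $k\ge1/2$, but the ordering persists for all $k$.

**Theorem 4:** *Let $\gamma=1/2$. For all $d\ge2$ and all $k>0$, we have $\sigma_1^2<\sigma_3^2<\sigma_4^2$.*

### 2.3 Results for the polynomial tail family

Here $h(t)\propto(1+t^2)^{-k}$ with $k>d/2$. Up to scale, this is the Student distribution with $\nu=2k-d$ degrees of freedom.

**Theorem 5:** *Let $\gamma=1/2$ and $d\ge2$.*

*(a) For every $\nu>0$, we have $\sigma_1^2<\sigma_4^2$.*

*(b) For every $\nu\ge4$, we have $\sigma_1^2<\sigma_3^2<\sigma_4^2$.*

*(c) For the Cauchy distribution ($\nu=1$), $\sigma_3^2/\sigma_1^2$ equals $0.978\ldots$ when $d=2$ and tends to $1.126\ldots$ as $d\to\infty$.*

The condition for $\sigma_1^2<\sigma_3^2$ in Theorem 5 of [9] forces $\nu>4$, so (b) contains that range. Part (c) shows that some restriction on $\nu$ is necessary in (b). It also corrects Theorem 4 of [9], which favours the trimmed mean in high dimensions and the spatial median in low dimensions.

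## 3 Some Concluding Remarks

Unimodality alone does not imply Theorem 3. Mix the uniform distributions on concentric balls of radii $1$, $2$ and $1/\eta$ with weights $1/2-\eta$, $2\eta$ and $1/2-\eta$. For $\gamma=1/2$, formula (2) below tends to $d/\{2(d+2)\}<1$ as $\eta\to0$. The same is true for sufficiently close approximations satisfying (E).

The threshold $3/4$ is sharp for the class in Theorem 2. For the MCD itself, Theorem 3(b) allows a larger $\gamma$ when $d>16$. We have not determined the smallest $\nu$ for which Theorem 5(b) holds. Theorem 1 concerns efficiency only, and we make no claim about the breakdown point when Tyler's matrix is estimated.

## 4 Appendix: Proofs

Let $\sigma$ be the uniform probability on the unit sphere. Put $\kappa=\int|u_1|\,\sigma(du)$, so that $c_d=d\kappa^2$. Under $\sigma$, the density of $u_1$ at zero is $(d-1)\kappa/2$.

**Proof of Theorem 1:** By [19], $\Sigma_1=A^{-2}/d$, where $A=E\{(I-UU^T)/\|Y\|\}$. Boundedness of the density gives $E\|Y\|^{-1}<\infty$. For a unit vector $e$,
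$$\lim_{\eta\downarrow0}\frac1{2\eta}\int uu^T\,1(|u^Te|\le\eta)\,\sigma(du)=\frac\kappa2(I-ee^T),$$
and the expression under the limit is bounded over $\eta>0$. Write $f_u(0)$ as the limit of $P(|u^TY|\le\eta)/(2\eta)$. Fubini's theorem and dominated convergence then give
$$\int f_u(0)\,uu^T\,\sigma(du)=\kappa A/2.$$

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of $A$. The measures $\mu_i(du)=d\,(u^Te_i)^2\sigma(du)$ are probabilities, and their sum is $d$ times $\sigma$. The last display shows that the eigenvalues of $\Sigma_1/c_d$ are $\{2\int f_u(0)\mu_i(du)\}^{-2}$. Since $x\mapsto\Phi(1/(4x^2))$ is convex, Jensen's inequality yields
$$\operatorname{tr}\Phi(\Sigma_1/c_d)\le d\int\Phi\Big(\frac1{4f_u(0)^2}\Big)\sigma(du).$$

The diagonal entries of $O^T\Sigma_2(O)O$ are the univariate median variances $1/\{4f_u(0)^2\}$, where $u$ runs over the columns of $O$. Each column has law $\sigma$, and the diagonal of a symmetric matrix is majorized by its eigenvalues. Hence the right side is at most $E\operatorname{tr}\Phi(\Sigma_2(O))$, with equality for $\Phi(x)=x$. For that $\Phi$, Jensen's inequality is strict unless $f_u(0)$ is constant.

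Finally, $c_2=8/\pi^2$, $c_3=3/4$ and $c_{d+2}/c_d=d(d+2)/(d+1)^2<1$. □

In the remaining proofs we take $\theta=0$ and $\Sigma=I$. We write $U=X/R$, $\psi=-h'(R)/h(R)$ and $\varepsilon=1-\gamma$. A star denotes conditioning on $R\le r$. With $f_R$ the density of $R$, put
$$\beta=\frac{rf_R(r)}{d\gamma},\qquad s=\frac{E_*R}{c},\qquad v=\frac{\operatorname{Var}_*R}{(E_*R)^2},\qquad e_j=\frac{\sigma_j^2}{\sigma_1^2}\quad(j=3,4).$$
Integration by parts gives
$$E\psi=d/c,\qquad E(R\psi)=d,\qquad E_*(R\psi)=d(1-\beta).\tag{1}$$
In particular, $0<\beta<1$ under (E).

**Lemma 1:** *Under (E),*
$$e_4=\frac{E_*R^2}{\gamma c^2(1-\beta)^2}=\frac{s^2(1+v)}{\gamma(1-\beta)^2},\tag{2}$$
$$e_3=\frac{E_*R^2}{\gamma c^2}+2\beta s+\beta^2=(s+\beta)^2+\frac{s^2(\varepsilon+v)}\gamma.\tag{3}$$
*Moreover, $\sigma_3\le(1-\beta)\sigma_4+\beta\sigma_1$. Hence $e_3>1$ implies $\sigma_1<\sigma_3<\sigma_4$.*

**Proof:** Theorem 4 of Butler et al. [3] (see also Cator and Lopuhaä [4]) gives $\sigma_4^2=d\,E(R^2;R\le r)/\{E(R\psi;R\le r)\}^2$. By (1), this is (2).

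For the trimmed mean, we show that it is asymptotically linear with influence function
$$\gamma^{-1}X\,1(R\le r)+\beta cU.\tag{4}$$
This gives (3), and the triangle inequality in $L^2$ gives the last assertions. Zuo [23] studied trimming at a fixed depth. We include an argument that also allows a random level.

Let $f_1$ be the marginal density and $m$ its upper quartile. The uniform Bahadur representations (see [23, 24]) state that, uniformly in $u$ and up to $o_P(n^{-1/2})$,
$$\mathrm{Med}_n(u)=\sum_i\frac{\operatorname{sign}(u^TX_i)}{2nf_1(0)},\qquad \mathrm{MAD}_n(u)=m+\sum_i\frac{\operatorname{sign}(|u^TX_i|-m)}{4nf_1(m)}.$$
After multiplication by $\sqrt n$, both sums are asymptotically equicontinuous empirical processes. On bounded sets, the outlyingness is therefore $\|x\|/m+O_P(n^{-1/2})$ uniformly. Its cutoff is thus $\lambda_n=r/m+O_P(n^{-1/2})$.

The retained region is $K_n=\{x:u^Tx\le H_n(u)\text{ for all }u\}$, where $H_n=\mathrm{Med}_n+\lambda_n\mathrm{MAD}_n$. The process $\sqrt n(H_n-r)$ is bounded and asymptotically equicontinuous in probability. The radial function of $K_n$ is
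$$\varrho_n(e)=\inf_{u^Te>0}H_n(u)/u^Te.$$
Only vectors $u$ with $1-u^Te=O_P(n^{-1/2})$ matter in this infimum. Consequently $\varrho_n=H_n+o_P(n^{-1/2})$ uniformly.

Fix $\eta>0$. For large $n$, with probability at least $1-\eta$, the set $K_n$ lies between the star-shaped sets with radial functions $r+(z\pm\eta)/\sqrt n$, for one of finitely many fixed continuous functions $z$. Each such set differs from the ball $\{\|x\|\le r\}$ by a set of probability $O(n^{-1/2})$. On that difference, the centred empirical average of a bounded function is $O_P(n^{-3/4})$. The two sets of a pair differ from each other by probability $O(\eta n^{-1/2})$. Letting $\eta\to0$, we obtain
$$\frac1n\sum_iX_i1_{K_n}(X_i)=\frac1n\sum_iX_i1(R_i\le r)+rf_R(r)\int u\,H_n(u)\,\sigma(du)+o_P(n^{-1/2}).$$

The even function $\mathrm{MAD}_n$ contributes nothing to the integral. Also, $\int u\operatorname{sign}(u^TX)\,\sigma(du)=\kappa U$ and $2f_1(0)=d\kappa/c$. So the middle term is $\gamma\beta c\,n^{-1}\sum_iU_i+o_P(n^{-1/2})$. The retained fraction tends to $\gamma$, and (4) follows. □

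**Proof of Theorem 2:** The location score is $\psi U$. Equivariance and Le Cam's third lemma (see [21]) give $E\{\varphi(X)\psi U^T\}=I$. As in the classical theory of redescending estimators [13], we apply the Cauchy–Schwarz inequality with the truncated score. For every unit vector $e$, it gives
$$\frac{e^T\Omega e}{\sigma_1^2}\ge\frac{(E\psi)^2}{E(\psi^2;R\le r)}.\tag{5}$$

By log-concavity, $\psi$ is a nonnegative nondecreasing function of $R$. Let $p$ be its value at $r$, and write $E(\psi;R\le r)=py$. The identity $E\{\varphi\psi U^T\}=I$ forces $py>0$, so $0<y\le\gamma$. Then $E(\psi^2;R\le r)\le p^2y$ and $E\psi\ge p(y+\varepsilon)$. Hence the right side of (5) is at least
$$\min_{0<y\le\gamma}\,(y+\varepsilon)^2/y=C(\gamma).$$

For sharpness, take $h(t)\propto\exp\{-(t-t_0)_+\}$, with $t_0\ge0$ chosen so that $P(R\le t_0)=(2\gamma-1)_+$. Then $\psi=1(R>t_0)$ and $y=\min(\gamma,\varepsilon)$. The function $\varphi=(d/y)\,U\,1(t_0<R\le r)$ gives equality throughout.

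It is the influence function of $T_n=\hat\theta+n^{-1}\sum_i\varphi(X_i-\hat\theta)$, where $\hat\theta$ is the spatial median. Indeed, the translates of $\varphi$ form a bounded VC class that is continuous in $L^2$, and $\mu\mapsto E\varphi(X-\mu)$ has derivative $-I$ at zero. □

**Proof of Theorem 3:** (a) By (1), (2) and the Cauchy–Schwarz inequality, $e_4$ is at least the right side of (5), and so at least $C(\gamma)$. Equality would require $\psi$ to be proportional to $R$ on $(0,r)$ and also to take at most two values there. This is impossible. For normal data with $\gamma=1/2$ and $d\to\infty$, we have $E_*R^2/c^2\to1$ and $\beta\to0$, so $e_4\to2$.

(b) Given $R\le r$, the law of $X$ is a mixture of uniform laws on balls with a random radius $T$. Thus $E_*R=dE(T)/(d+1)$ and $1/c\ge\gamma E(T^{-1})$. The same argument applies without conditioning. Therefore
$$s\ge\frac{\gamma d}{d+1},\qquad\frac{ER}c\ge\frac d{d+1}.\tag{6}$$

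Both $R\,1(R>r)$ and $\psi$ are nondecreasing in $R$, so $E(R\psi;R>r)\ge E(R;R>r)E\psi$. With (1) and (6), this gives
$$\gamma(1-\beta)\le1-ER/c+\gamma s\le\gamma s+1/(d+1).$$
Hence $(1-\beta)/s\le1+1/(\gamma^2d)$.

By (a), we may assume that $4/d\le\varepsilon\le1/4$. Then $1/(\gamma^2d)\le4\varepsilon/9$, and (2) yields $1/e_4\le(1-\varepsilon)(1+4\varepsilon/9)^2<1$.

(c) Borell [2] proved that $j\mapsto\int_0^\infty t^{j-1}q(t)\,dt/\Gamma(j)$ is log-concave for every integrable log-concave $q$. Taking $q=h1_{[0,r]}$ and $j=d,d+1,d+2$ gives $v\le1/d$.

With $p$ as above, write $E_*\psi=py$, where now $0<y\le1$. Then $\operatorname{Var}_*\psi\le p^2y(1-y)$ and $E\psi\ge p\{y+\varepsilon(1-y)\}$. Bounding the conditional covariance of $R$ and $\psi$ by the Cauchy–Schwarz inequality, we get
$$\frac{1-\beta}s=\frac{E_*(R\psi)}{E_*R\;E\psi}\le\frac{y+\sqrt{vy(1-y)}}{y+\varepsilon(1-y)}\le1+\frac v{4\varepsilon}.$$
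The last step uses $\sqrt{vy(1-y)}\le\varepsilon(1-y)+vy/(4\varepsilon)$.

Now $(s+\beta)^2\ge1-2(1-\beta-s)$, so (3) and (6) give
$$e_3\ge1+s\Big\{\frac{d(\varepsilon+v)}{d+1}-\frac v{2\varepsilon}\Big\}.$$
The expression in braces is affine in $v$ and positive at $v=0$. At $v=1/d$ it has the sign of $2d^2\varepsilon^2+2d\varepsilon-d-1$, which is positive when $2d\varepsilon^2\ge1$. Lemma 1 completes the proof. □

From now on, $\gamma=1/2$. Let $G_x$ be a gamma variable with shape $x$, unit scale and median $m_x$. We use the following known facts.

* We have $x-1/3<m_x<x$ (Chen and Rubin [7]). Also, $m_x-x$ is decreasing (Berg and Pedersen [1]), so $m_x<x-1/4$ for $x\ge1$.

* For $x>0$ and $x+(q-1)/2>0$,
$$\Gamma(x+q)/\Gamma(x)\le\{x+(q-1)/2\}^q\quad\text{if }q\ge1,\tag{7}$$
and the inequality is reversed if $0<q\le1$ (compare Kershaw [16]). Both cases follow from $2\sinh(t/2)\ge t$ and
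$$\frac{\Gamma(x)}{\Gamma(x+q)}=\frac1{\Gamma(q)}\int_0^\infty e^{-\{x+(q-1)/2\}t}\{2\sinh(t/2)\}^{q-1}dt.$$

* Put $g(x)=\Gamma(x+1/2)/\Gamma(x)$. By (7), $g(x)^2\ge x-1/4$. Writing $g(x)^2=x^2/\{x+\omega(x)\}$, the function $\omega$ decreases from $1/\pi$ to $1/4$ on $(0,\infty)$ (Watson [22]).

**Proof of Theorem 4:** Theorem 3(c) covers $k\ge1/2$. Let $q=1/(2k)>1$ and $\ell=dq>2$. After rescaling, $R=G_\ell^{\,q}$. Hence
$$\beta=\frac{2m_\ell^\ell e^{-m_\ell}}{\Gamma(\ell+1)},\qquad x:=\frac rc=\frac{m_\ell^q\,\Gamma(\ell+1-q)}{\Gamma(\ell+1)}.$$
The bounds on $m_\ell$ and Stirling's inequality give
$$\ell\beta^2\ge\frac2\pi\Big(1-\frac1{3\ell}\Big)^{2\ell}e^{2/3-1/(6\ell)}\ge\frac2\pi\Big(\frac56\Big)^4e^{7/12}>0.55.$$

Put $y=1/(d\beta)$, so that $\beta y=1/d\le1/2$ and $q/d=\ell\beta^2y^2$. By (7) and $\log t\ge1-1/t$,
$$\log x\ge q\log\frac{\ell-1/3}{\ell-(q-1)/2}\ge\frac{q-1}{2d}-\frac1{3d-1}\ge\frac q{2d}-\frac{0.9}d\ge z,$$
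where $z=0.275y^2-0.9\beta y$. Thus $x\ge1+z$ and $x^2\ge1+2z$.

The distribution function of $\log R$ is log-concave, and its logarithmic derivative at $\log r$ is $1/y$. Therefore $P_*(R\le tr)\le t^{1/y}$ for $0<t\le1$, and $E_*(R/r)^j\ge1/(1+jy)$ for $j=1,2$. Substitution in (3) gives
$$e_3-1\ge\frac{1-2y+1.1y^2-3.6\beta y}{1+2y}+\beta\,\frac{2+0.55y^2+\beta(1-0.8y)}{1+y}.$$

The quadratic inequalities $2+0.55y^2\ge1.26(1+y)$ and $0.8y-1\le0.12y(1+y)$ hold for all $y$. Together with $\beta y\le1/2$, they show that the last fraction is at least $1.2$. Hence
$$(1+2y)(e_3-1)\ge(y-1)^2+0.1y^2-1.2\beta(y-1).$$
This is positive for $y\le1$. For $y>1$ we have $\beta<1/2$, and the right side exceeds $(y-1)^2-0.6(y-1)+0.1>0$. Now apply Lemma 1. □

**Proof of Theorem 5:** Put $\alpha=d/2$, $a=\nu/2$, $W=R^2$ and $B=W/(1+W)$. Then $W$ has the law of $G_\alpha/G_a$ with independent gamma variables, and $B$ is $\mathrm{Beta}(\alpha,a)$ with mean $\mu=\alpha/(\alpha+a)$. Since $\psi=2k\sqrt{B(1-B)}$ and $R\psi=2kB$, (1) gives
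$$1/c=g(\alpha)g(a)/\alpha,\qquad E_*B=\mu(1-\beta).\tag{8}$$

*Step 1: bounds on $\beta$.* We claim that
$$\beta^2\le\frac a{\alpha(\alpha+a+1)},\qquad\alpha\beta\ge\delta:=a(1-2^{-1/a}).\tag{9}$$
The first bound holds because $\mu\beta=E\{(B-\mu)\operatorname{sign}(R-r)\}\le(\operatorname{Var}B)^{1/2}$.

For the second, note that $\alpha\beta$ is twice the density of $\log W$ at its median, and that it equals $\delta$ when $\alpha=1$. For $\alpha>1$ we use a dispersion argument (compare Lewis and Thompson [17]). Let $p$ and $F$ be the density and distribution function of $\log W$. Since $p$ is log-concave, $J=p\circ F^{-1}$ is concave.

If $Z$ is the logarithm of an independent $\mathrm{Beta}(1,\alpha-1)$ variable, then $\log W+Z$ has the law corresponding to $\alpha=1$. At its median $y_1$, its density is
$$\delta/2=EJ(F(y_1-Z))\le J(1/2)=\alpha\beta/2.$$
This proves (9). Note that $\delta=\int_0^{\log2}e^{-t/a}dt$ is increasing in $a$ and convex in $1/a$.

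*Step 2: part (a) for $a\ge1$.* The variable $\tau=-\log B$ has a log-concave density proportional to $e^{-\alpha t}(1-e^{-t})^{a-1}$. It is smaller than $G_a/\alpha$ in the likelihood ratio order, so its median satisfies $\tau_0<(a-1/4)/\alpha$. Log-concavity gives $P_*(\tau>z\tau_0)\le2^{1-z}$ for $z\ge1$. Hence
$$E_*(\tau_0/\tau)\ge\log2\int_1^\infty z^{-1}2^{1-z}dz=0.524\ldots>1/2.$$
Since $1/(1-B)\ge1/\tau+1/2$, and since $B$ and $1/(1-B)$ are positively correlated under $P_*$,
$$E_*W\ge E_*B\;E_*\frac1{1-B}>\mu(1-\beta)\,\frac{\alpha+a-1/4}{2(a-1/4)}.$$
Now use (2), (8), $g(x)^2\ge x-1/4$ and $\alpha\beta\ge\delta\ge1/2$. We obtain
$$e_4>\Big(1-\frac1{4(\alpha+a)}\Big)\frac{\alpha-1/4}{\alpha-1/2}>1.$$

*Step 3: a Pareto comparison for $a<1$.* Put $K=\Gamma(\alpha+a)/\{\Gamma(\alpha)\Gamma(1+a)\}$ and $j=(\alpha+a)/(1+a)\ge1$. By Bernoulli's inequality,
$$f_W(y)=aK\{y(1+1/y)^j\}^{-1-a}\le aK(y+j)^{-1-a}.$$
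Therefore $P(W>y)\le K(y+j)^{-a}$. Differentiation verifies the identity
$$(1-a)E(W;W\le y)=y(1+y)f_W(y)-\alpha P(W\le y).$$
It follows that
$$E\min(W,y)-\{K(y+j)^{1-a}-\alpha\}/(1-a)$$
tends to zero as $y\to\infty$. This function is nonincreasing by the tail bound, so it is nonnegative.

Also, $E_*W\ge2E\min(W,y)-y$ for every $y\ge0$. Choose $y=\Lambda-j$ with $\Lambda=(2K)^{1/a}$. This is positive because $Kj^{-a}\ge1$. We get
$$E_*W\ge(a\Lambda-2\alpha)/(1-a)+j.$$

Write $w=1/a-1>0$, $t=1/\alpha$ and $Q=atE_*W$. Then
$$Q\ge\frac{a\Lambda t-2}w+\frac{1+at}{w+2},\qquad e_4=\frac{2Q}{\{1+\omega(a)/a\}\{1+\omega(\alpha)t\}(1-\beta)^2}.\tag{10}$$

The values $\omega(1/2)<0.29$, $\omega(1/4)<0.30$ and $1/\pi<0.32$ show that $\omega(a)\le0.29+0.01w$. The tangent to $\delta$ at $w=2$ gives a linear lower bound for $\delta$. Explicitly,
$$1+\omega(a)/a\le\Theta:=1.29+0.3w+0.01w^2,\qquad\delta\ge\delta_0:=0.428-0.0684w.$$
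By (9), $0<1-\beta\le1-\delta_0t$.

*Step 4: reduction to one variable.* If $d=2$, then $t=1$, $\Lambda=2^{1+w}$ and $1+\omega(1)=4/\pi$. By (10), it suffices to prove that
$$F_1(w):=\frac\pi2\cdot\frac{2^{1+w}-2-w}w-(1+w)\Theta(1-\delta_0)^2>0.$$

Now let $d\ge3$, so that $0<t\le2/3$. We first show that
$$\Gamma(1+a)^{1/a}\le1-0.4227(1-a).\tag{11}$$
The Taylor series of $\log\Gamma$ at $2$ gives
$$a^{-1}\log\Gamma(1+a)=-\sum_{i\ge1}b_i(1-a)^i,\qquad b_i=\sum_{l>i}\frac{\zeta(l)-1}l.$$
It is enough to check that $b_i\ge0.4227^i/i$. For $i\le3$ this follows from $b_1=0.42278\ldots$, $b_2=0.1003\ldots$ and $b_3=0.0329\ldots$. For $i\ge4$ it follows from $b_i\ge\sum_{l>i}2^{-l}/l\ge2^{-i}/(i+2)$.

Put
$$L=\frac{2^{1+w}}{1+0.5773w},\qquad H=\frac{L-2}w+\frac1{w+2}.$$
By (11) and the reversed form of (7), $a\Lambda t\ge L(1-awt/2)$. So (10) gives
$$Q\ge H-at(wH+1)/2,$$
and the right side is affine in $t$.

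Let $\omega_0=\omega(3/2)=9\pi/16-3/2$, so that $\omega(\alpha)\le\omega_0$. The function $(1+\omega_0t)(1-\delta_0t)^2$ has second derivative at least $-2\omega_0^2$ for $t\ge0$. Adding $\omega_0^2(t-2/3)^2$ therefore gives a convex majorant. This majorant is below $1.032$ at $t=0$ and equals $(3\pi/8)(1-2\delta_0/3)^2$ at $t=2/3$.

It is thus enough to compare the two sides at these endpoints. With $D=(1+0.5773w)(2+w)$, we need
$$F_2(w):=D\,(2H-1.032\,\Theta)>0,$$
$$F_3(w):=D\Big\{(2w+3)H-1-\frac{9\pi}{16}(1+w)\Theta\Big(1-\frac{2\delta_0}3\Big)^2\Big\}>0.$$

*Step 5: the three inequalities.* Expand $2^w=\sum_i(w\log2)^i/i!$. Each $F_i$ is then an entire power series in $w$. Table 2 gives lower bounds for the first coefficients. All later coefficients are nonnegative, because the subtracted polynomials have degree at most seven.

**Table 2: Lower bounds for the Taylor coefficients**

| | $1$ | $w$ | $w^2$ | $w^3$ | $w^4$ | $w^5$ | $w^6$ | $w^7$ |
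|---|---|---|---|---|---|---|---|---|
| $F_1$ | 0.18 | 0.13 | −0.058 | −0.005 | 0.0019 | 0.0004 | 0 | 0 |
| $F_2$ | 0.26 | 0.05 | −0.052 | 0.09 | 0 | 0 | 0 | 0 |
| $F_3$ | 0.06 | 0.4 | 0.05 | −0.17 | −0.011 | 0.024 | 0.006 | 0 |

The arithmetic–geometric mean inequality absorbs the negative terms.

* For $F_1$, use $0.02w+0.0004w^5\ge0.005w^3$, $\;0.18+0.0009w^4\ge0.025w^2$ and $0.11w+0.001w^4\ge0.043w^2$.
* For $F_2$, use $0.05w+0.09w^3\ge0.13w^2$.
* For $F_3$, use $0.4w+0.024w^5\ge0.19w^3$ and $0.05w^2+0.006w^6\ge0.03w^4$.

Hence all three functions are positive for $w>0$, and (a) is proved.

*Step 6: part (b).* Let $a\ge2$ and $\rho=s/(1-\beta)$. By (3),
$$e_3-1\ge(1-\beta)\{2\rho^2(1-\beta)+2\beta\rho-1-\beta\}.$$
Replacing $\rho$ by $\min(\rho,1)$ shows that $2\rho^2>1+\beta$ implies $e_3>1$.

Put $\mu'=E_*B^2/E_*B=\mu(1-\eta)$. By (8), $\eta\le\beta$. We have $\rho=E\psi\cdot E_*(B/\psi)/E_*B$, and $\{b(1-b)\}^{-1/2}$ is convex in $b$. Jensen's inequality therefore gives
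$$\rho^2\ge\frac{\{E\sqrt{B(1-B)}\}^2}{\mu'(1-\mu')}=\frac{g(\alpha)^2g(a)^2}{\alpha a\,\Pi},\qquad\Pi=(1-\eta)\Big(1+\frac{\alpha\eta}a\Big).\tag{12}$$

We shall use, for $x\ge2$,
$$\frac74\Big(1-\frac1{4x}\Big)>1+\sqrt{\frac x{2(x+3)}}+\frac{x-2}{x(x+3)}.\tag{13}$$
After applying $\sqrt z\le4z/5+5/16$, this reduces to $3x^2-10x+55>0$.

If $\alpha\ge a$, then $\Pi\le1+(\alpha/a-1)\beta$. By (9) and (12), it suffices that
$$2\Big(1-\frac1{4\alpha}\Big)\Big(1-\frac1{4a}\Big)>1+\sqrt{\frac\alpha{a(\alpha+a+1)}}+\frac{\alpha-a}{\alpha(\alpha+a+1)}.$$
The worst case is $a=2$, which is (13) with $x=\alpha$.

If $\alpha<a$, the median of $B$ is at most $\mu$. This is clear for $\alpha=1$, and is proved by Groeneveld and Meeden [11] for $\alpha>1$. The number $\mu'$ is the mean of a density proportional to $b^\alpha(1-b)^{a-1}$ on the interval from zero to that median. Hence $\mu'\le\mu(\alpha+1)/(\alpha+2)$, that is, $\eta\ge1/(\alpha+2)$. Also, $\Pi$ is decreasing in $\eta\ge0$.

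For $2\le\alpha<a$ we use only $\Pi\le1$. The worst case is then $\alpha=2$, which follows from (13) with $x=a$.

For $\alpha=1$ and $\alpha=3/2$, it suffices by (9) and (12) that, respectively,
$$\frac{3\pi}4\cdot\frac{a-1/4}{a+1/3}>1+\sqrt{\frac a{a+2}},\qquad\frac73\cdot\frac{a-1/4}{a+3/7}>1+\sqrt{\frac{2a}{3(a+5/2)}}.$$
All four expressions increase with $a$. Compare the left sides at $a=2,\,2.5,\,4$ with the right sides at $a=2.5,\,4,\,\infty$.

* In the first inequality, the left sides exceed $1.76,\,1.87,\,2.03$, and the right sides are at most $1.75,\,1.82,\,2$.
* In the second, the left sides exceed $1.68,\,1.79,\,1.97$, and the right sides are at most $1.58,\,1.65,\,1.82$.

This proves $e_3>1$, and Lemma 1 gives (b).

*Step 7: part (c).* For $d=2$ and $\nu=1$, we have $P(R>t)=(1+t^2)^{-1/2}$. Hence $r=\sqrt3$, $c=2$, $\beta=3/8$, $E_*R^2=1$ and $s=\log(2+\sqrt3)-\sqrt3/2$. By (3),
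$$e_3=\frac{41}{64}+\frac{3s}4=0.978\ldots.$$

As $d\to\infty$, $R/\sqrt d$ converges in law to $1/|Z|$, where $Z$ is standard normal. By (8) and (9), $d/c^2\to2/\pi$ and $\beta\to0$. Let $z_0$ be the upper quartile of $Z$ and $\phi$ its density. Bounded convergence in (3) gives
$$e_3\to\frac8\pi E(Z^{-2};|Z|\ge z_0)=\frac8\pi\Big\{\frac{2\phi(z_0)}{z_0}-\frac12\Big\}=1.126\ldots.\qquad\square$$
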